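\documentclass{article}
\usepackage{fullpage,mathtools,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assume}{Assumption}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vone}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Benign Nonconvexity in Low-rank $K$-means Clustering\\ Stops at Two Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semidefinite relaxation of $K$-means is statistically optimal but expensive. Its nonnegative low-rank factorization with a logarithmic barrier admits Newton steps in linear time, but the resulting global guarantee assumes that second-order critical points are nearly optimal. In this paper, we decide this assumption for Gaussian mixtures in fixed dimension $d\ge2$ with a small barrier weight. For two equal clusters it is true, at every fixed rank $r\ge4$ and down to the sharp recovery threshold. For three or more clusters it is false, at every fixed rank and for every placement of the centroids. For five or more clusters, there are placements where no rank removes the spurious local maxima, however fast the rank grows with the sample size.
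\end{abstract}

\section{Introduction}
The $K$-means problem asks for the partition of $X_1,\dots,X_n\in\bR^d$ into $K$ groups with the smallest within-group sum of squares. It is NP-hard in the worst case, yet tractable on well-separated Gaussian mixtures. With $X=[X_1,\dots,X_n]^\top$, the semidefinite program (SDP) of Peng and Wei~\cite{PW},
\begin{equation}\label{eq:sdp}
\max_Z\bigl\{\inner{XX^\top}{Z}:Z\vone=\vone,\ \tr Z=K,\ Z\succeq0,\ Z\ge0\bigr\},
\end{equation}
recovers the planted partition down to the information-theoretic threshold~\cite{CY}.

To avoid $n^2$ variables, Zhuang et al.~\cite{ZCYZ} write $Z=UU^\top$ with $U\ge0$. Xu, Hou, Chen and Zhang~\cite{XHCZ} enforce the sign constraint by a barrier:
\begin{equation}\label{eq:bm}
\max_{U\in\bR^{n\times r},\,U>0}\Bigl\{\inner{XX^\top}{UU^\top}+\mu\sum_{i,k}\log U_{ik}:UU^\top\vone=\vone,\ \tr(UU^\top)=K\Bigr\},\qquad r>K.
\end{equation}
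They show that a cubic-regularized Riemannian Newton step for \eqref{eq:bm} takes time linear in $n$. This yields second-order critical points. Their passage to global optimality rests on a hypothesis, supported by experiments, which we paraphrase.

\begin{assume}[Benign nonconvexity \cite{XHCZ}]\label{asm}
On mixtures for which \eqref{eq:sdp} recovers the planted partition, approximate second-order critical points of \eqref{eq:bm} occur only near global maximizers.
\end{assume}

This would make clustering an exception, since nonnegative factorizations are rarely benign. We determine when it is one.

\subsection{Contributions: A dichotomy in the number of clusters}
First, we prove Assumption~\ref{asm} for \emph{two clusters} of equal size (Theorem~\ref{thm:two}). At any separation above the sharp threshold, any fixed $r\ge4$ and polynomially small $\mu$, every second-order critical point gives a matrix $UU^\top$ within $O(\sqrt\mu)$ of the planted solution. No initialization is needed.

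Second, we refute it for \emph{every $K\ge3$}, every fixed $r>K$ and every placement of the centroids (Theorem~\ref{thm:three}). The spurious local maxima merge entire clusters, and their $K$-means cost exceeds the optimum by a factor of order $\log n$. For centroids on a regular simplex, the design tested in \cite{XHCZ}, there are at least $K^{(1-o(1))K}$ of them. Thus, for equal sizes, $d\ge2$, fixed $r\ge K+2$ and small $\mu$, the landscape is benign if and only if $K=2$.

Third, we show that \emph{overparameterization is no remedy} (Theorem~\ref{thm:all}). Suppose that two clusters together hold less than half of the data, as always happens for $K\ge5$. Then an open set of placements has spurious local maxima at all ranks simultaneously.

\subsection{Related work}
Without sign constraints, the Burer--Monteiro factorization~\cite{BM} of a smooth SDP is benign for generic costs once the rank is large enough~\cite{BVB}. With sign constraints, Zhang~\cite{Zh} proved benignness for a fully observed rank-one matrix, and gave counterexamples at every search rank for partial observations and for higher true rank. His examples have no barrier and no row-sum or trace constraint, and he suggested that the trace constraint might be what protects clustering. For the $K$-means factorization itself, the known convergence to the optimum is local~\cite{ZCYZ}.

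Our dichotomy has a counterpart for centroid-based objectives. Population EM converges globally for two balanced Gaussians~\cite{XHM,DTZ}. With three components, the likelihood~\cite{JZBWJ} and the $K$-means cost~\cite{QZC} have local optima that fit two clusters with one center and one cluster with several. We borrow this configuration, and from \cite{JZBWJ} the idea of trapping an optimum inside a region. These results do not transfer to \eqref{eq:bm}, because it always has more columns than clusters and a spare column could split the merged pair. Controlling the spare columns is the main work in both directions.

\section{Background}
\subsection{The Gaussian mixture model}
Fix $d$, $K$, a number $\gamma>1$, positive proportions $\pi_1,\dots,\pi_K$, and points $\theta_1,\dots,\theta_K\in\bR^d$ with minimum distance $2$. The planted clusters satisfy $|G_a|/n\to\pi_a$, and
\[
X_i=\Delta\theta_a+\varepsilon_i\quad(i\in G_a),\qquad \varepsilon_i\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_d),\qquad \Delta=\gamma\sqrt{2\log n}.
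\]
The minimum separation is $\gamma\sqrt{8\log n}$, so $\gamma=1$ is the exact recovery threshold of \cite{CY} in fixed dimension. The planted matrix $Z^\star$ has entries $1/|G_a|$ on $G_a\times G_a$ and zeros elsewhere. ``With high probability'' means with probability tending to one as $n\to\infty$.

\subsection{Critical points}
The constraints in \eqref{eq:bm} define a smooth manifold. A point is \emph{second-order critical} if the Riemannian gradient vanishes and the Riemannian Hessian is negative semidefinite. It is $\epsilon$-approximate if these conditions hold up to $\epsilon$ and $\sqrt\epsilon$.

We work with exact critical points. A local maximizer is $\epsilon$-approximate for every $\epsilon$, so our counterexamples refute Assumption~\ref{asm} at every tolerance. Conversely, each superlevel set of \eqref{eq:bm} is a compact subset of $\{U>0\}$. On such a set, and hence along any ascent method, $\epsilon$-approximate points approach the exact ones as $\epsilon\to0$.

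\section{Formulation in terms of soft assignments}\label{sec:form}
Set $P_{ik}=U_{ik}\sum_jU_{jk}$. This is a diffeomorphism from $\{U>0:UU^\top\vone=\vone\}$ to the positive matrices with unit row sums; the same parameterization of $Z$ appears in \cite{YO}. For the $k$-th column $p_k$ of $P$, write
\[
m_k=\vone^\top p_k,\qquad q_k=p_k/m_k,\qquad c_k=X^\top q_k,\qquad b_k=\frac{\mu n}{2m_k}.
\]
Then $U_{ik}=P_{ik}/\sqrt{m_k}$ and $Z=UU^\top=\sum_kp_kp_k^\top/m_k$. We write $q_{ik}$ for the entries of $q_k$, and $p(M)=\sum_{i\in M}p_i$. Problem \eqref{eq:bm} is equivalent to minimizing $F=C+\mu B$ subject to $T=K$, where
\[
C(P)=\sum_{i,k}P_{ik}\norm{X_i-c_k}^2,\qquad
B(P)=-\sum_{i,k}\log\bigl(U_{ik}\sqrt{nr/K}\bigr),\qquad
T(P)=\sum_k\frac{\norm{p_k}^2}{m_k}.
\]
The trace $T$ is convex, also on nonnegative matrices if a zero column contributes zero. When $T\le K$, the AM--GM inequality gives $B\ge0$.

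\begin{lem}\label{lem:opt}
At a second-order critical point there are $\lambda\in\bR$ and $\alpha\in\bR^n$ with
\begin{equation}\label{eq:fo}
\frac{\mu}{P_{ik}}=\norm{X_i-c_k}^2+2\lambda q_{ik}-\lambda\norm{q_k}^2+b_k-\alpha_i\qquad\text{for all }i,k.
\end{equation}
For $\dot p=p_k\circ h$ (entrywise product), put $\bar h=\inner{q_k}{h}$, $v=p_k\circ(h-\bar h\vone)$, and
\begin{equation}\label{eq:so}
Q_k(\dot p)=\frac2{m_k}\bigl(\lambda\norm v^2-\norm{X^\top v}^2\bigr)+\mu\norm h^2-\frac{\mu n}2\bar h^2 .
\end{equation}
Then $Q(\dot P)=\sum_kQ_k(\dot p_k)$ is not negative definite on any two-dimensional space of matrices with zero row sums.
\end{lem}

For a probability vector $w$ with centroid $c(w)=X^\top w$, define the reduced cost
\[
\Phi(w)=\sum_iw_i\norm{X_i-c(w)}^2+\lambda\norm w^2-\inner w\alpha .
\]
Averaging \eqref{eq:fo} against $w$ gives, for every $k$,
\begin{equation}\label{eq:phi}
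\Phi(w)=\lambda\norm{w-q_k}^2-\norm{c(w)-c_k}^2+\sum_i\frac{\mu w_i}{P_{ik}}-b_k .
\end{equation}
In particular $\Phi(q_k)=b_k$. For any assignment matrix $P'$ we have $\sum_km_k'\Phi(q_k')=C(P')+\lambda T(P')-\sum_i\alpha_i$. So if $P^\star$ is the planted assignment and $u_a$ is uniform on $G_a$, then
\begin{equation}\label{eq:gap}
C(P)-C(P^\star)=\frac{\mu nr}2-\sum_a|G_a|\,\Phi(u_a).
\end{equation}
Near-optimality would therefore follow from $\Phi\ge0$ on the planted clusters. The next identity shows that nonnegative curvature gives such a sign on sets holding at least half of the data.

\begin{lem}\label{lem:half}
Assume \eqref{eq:fo}. For a set $M$ of $\beta n>0$ rows, let $\omega=q_k(M)$, $w=q_k\circ\vone_M/\omega$ and $h=\vone_M+(\omega-2\beta)\vone$. Then
\[
Q_k(p_k\circ h)=2m_k\bigl[\omega^2\Phi(w)-\beta(2\beta-1)b_k\bigr].
\]
\end{lem}

We also need an upper bound on the multiplier.

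\begin{lem}\label{lem:avg}
Partition the rows into groups $M_1,\dots,M_J$ with reference points $y_1,\dots,y_J$, and let $D$ bound the diameter of the data together with these points. Let $\bar P$ replace each row of $P$ by its group average. If $\lambda\ge0$ and $\inner{\nabla(F+\lambda T)(P)}{\bar P-P}\ge0$, then
\[
\lambda\bigl(T(P)-T(\bar P)\bigr)\le4D\sum_j\sum_{i\in M_j}\norm{X_i-y_j},\qquad\text{where}\quad T(\bar P)=\sum_j\frac{\vone_{M_j}^\top Z\vone_{M_j}}{|M_j|}\le J.
\]
\end{lem}

\section{The landscape}
\subsection{Two clusters}

\begin{thm}[Two clusters are benign]\label{thm:two}
Let $K=2$ and $|G_1|=|G_2|$, and fix $r\ge4$. With high probability, for all $0<\mu\le n^{-20}$, every second-order critical point of \eqref{eq:bm} satisfies
\[
\norm{UU^\top-Z^\star}_F^2\le\frac{7r\mu}{(1-1/\gamma)\Delta^2}.
\]
\end{thm}

Thresholding one row of $UU^\top$ at $1/n$ then recovers the partition exactly. Hence any method that converges to second-order critical points solves the clustering problem from every strictly feasible start.

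The proof has three parts. Lemma~\ref{lem:half}, applied to a spare column, shows that $\lambda\ge-o(1)$. Next, if some column mixes the two clusters, Gaussian tail bounds force all centroids to the overall mean, and there $Q$ has $r-2$ negative directions. Finally, \eqref{eq:gap} gives the stated accuracy.

\subsection{Three or more clusters}
For $A\subseteq[K]$, let $G_A=\bigcup_{a\in A}G_a$, and let $\theta_A$ be the $\pi$-weighted mean of the $\theta_a$ with $a\in A$. If $|A|\ge2$, we say that $P$ \emph{merges} $A$ when some column satisfies $\norm{p_k-\vone_{G_A}}_1=o(n)$. Such points are far from optimal.

\begin{lem}\label{lem:global}
With high probability the following holds for all $r>K$ and $0<\mu\le1/(r\log n)$. Every global maximizer of \eqref{eq:bm} has $C=O(n)$ and $\norm{Z-Z^\star}_F^2=O(1/\log n)$. Every feasible point that merges a set of clusters has $C=\Omega(n\log n)$ and $\norm{Z-Z^\star}_{\mathrm{op}}\ge1-o(1)$.
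\end{lem}

A \emph{stable coarsening} is a partition of $[K]$ into blocks, at least one a singleton and at least one not, such that
\[
\norm{\theta_a-\theta_A}<\norm{\theta_a-\theta_{A'}}\qquad\text{for all distinct blocks }A,A'\text{ and all }a\in A.
\]
One exists whenever $K\ge3$: join a closest pair and leave the others alone. For a regular simplex with equal proportions, the inequalities hold for every partition. This gives $K^{(1-o(1))K}$ stable coarsenings as $K\to\infty$.

\begin{thm}[Spurious maxima at every fixed rank]\label{thm:three}
Let $K\ge3$ and $d\ge2$. Fix $r>K$ and a stable coarsening. With high probability, for all $0<\mu\le1/(r\log n)$, problem \eqref{eq:bm} has a local maximizer that merges every non-singleton block. Each of its other columns has all but $o(n)$ of its mass in one cluster. Along any continuous feasible path from this point to a global maximizer, the objective drops by $\Omega(n)$.
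\end{thm}

The obstacle is the supply of $r-K$ spare columns. We show that all of them can be profitably spent on fitting noise in the unmerged clusters. To make this precise, let $\cS$ be the set of singletons, let $J$ be the number of other blocks, and let $t=K-J\ge|\cS|+1$.

A \emph{quantizer} specifies, for each $a\in\cS$, the law $\rho_a$ of a pair $(z,c)$ with $z\sim\mathcal N(0,I_d)$. Write $\rho_a^\otimes$ for the product of its marginals. The \emph{distortion} and \emph{trace} of the quantizer are
\[
\sum_{a\in\cS}\pi_a\E_{\rho_a}\norm{z-c}^2\qquad\text{and}\qquad\sum_{a\in\cS}\bigl(1+\chi^2(\rho_a\,\|\,\rho_a^\otimes)\bigr).
\]
Its \emph{size} is the number of support points of $c$, summed over $a$. Let $D_R$ be the least distortion among quantizers of trace at most $t$ and size at most $R$.

\begin{lem}[Every column helps]\label{lem:strict}
If $d\ge2$ and $R\ge t$, then $D_{R+1}<D_R$.
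\end{lem}

Emptying any column therefore costs $\Omega(n)$, and this is what holds the trap closed.

\subsection{Arbitrary rank}
The gaps in Lemma~\ref{lem:strict} vanish as $R\to\infty$, so large ranks need a different mechanism. It comes from the barrier itself.

\begin{thm}[Spurious maxima at all ranks]\label{thm:all}
Let $K\ge3$, $d\ge2$ and $\pi_1+\pi_2<1/2$. Take a unit vector $e$ and distinct nonzero $y_3,\dots,y_K\in\bR^d$. Put $\theta_1=e$, $\theta_2=-e$, and $\theta_a=y_a/\eta$ for $a\ge3$. If the constant $\eta>0$ is small enough, then with high probability, for \emph{all} $r>K$ and all $0<\mu\le1/(r\log n)$, problem \eqref{eq:bm} has a local maximizer that merges $\{1,2\}$.
\end{thm}

The bound on $\eta$ depends only on the proportions and on bounds for the distances among $0,y_3,\dots,y_K$. The theorem thus covers an open set of placements.

To see the role of one half, consider a column whose mass lies mostly on $\beta n$ rows. Multiplying those entries by $s$ changes $B$ by about $(\frac12-\beta)n\log s$. For $\beta<1/2$ the barrier shrinks the column, so a new cluster cannot start growing inside the merged pair.

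\subsection{Scope}
We have not optimized the exponent $20$. We leave open the case $(K,r)=(2,3)$, two unequal clusters, three or four equal clusters at ranks growing with $n$, and growing dimension. We also do not estimate how often a random start reaches a spurious maximum. Our results are therefore consistent with the experiments in \cite{XHCZ}, but show that for $K\ge3$ a general guarantee must depend on the initialization or the dynamics.

\begin{thebibliography}{99}
\bibitem{BVB} N.~Boumal, V.~Voroninski and A.~S.~Bandeira. Deterministic guarantees for Burer--Monteiro factorizations of smooth semidefinite programs. \emph{Comm.\ Pure Appl.\ Math.}\ 73 (2020), 581--608.
\bibitem{BM} S.~Burer and R.~D.~C.~Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Math.\ Program.}\ 95 (2003), 329--357.
\bibitem{CY} X.~Chen and Y.~Yang. Cutoff for exact recovery of Gaussian mixture models. \emph{IEEE Trans.\ Inform.\ Theory} 67 (2021), 4223--4238.
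\bibitem{DTZ} C.~Daskalakis, C.~Tzamos and M.~Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. \emph{COLT}, 2017.
\bibitem{JZBWJ} C.~Jin, Y.~Zhang, S.~Balakrishnan, M.~J.~Wainwright and M.~I.~Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. \emph{NeurIPS}, 2016.
\bibitem{PW} J.~Peng and Y.~Wei. Approximating $K$-means-type clustering via semidefinite programming. \emph{SIAM J.\ Optim.}\ 18 (2007), 186--205.
\bibitem{QZC} W.~Qian, Y.~Zhang and Y.~Chen. Structures of spurious local minima in $k$-means. \emph{IEEE Trans.\ Inform.\ Theory} 68 (2022), 395--422.
\bibitem{XHM} J.~Xu, D.~Hsu and A.~Maleki. Global analysis of expectation maximization for mixtures of two Gaussians. \emph{NeurIPS}, 2016.
\bibitem{XHCZ} P.~Xu, C.-Y.~Hou, X.~Chen and R.~Y.~Zhang. Scalable second-order Riemannian optimization for $K$-means clustering. arXiv:2509.21675, 2025.
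\bibitem{YO} Z.~Yang and E.~Oja. Clustering by low-rank doubly stochastic matrix decomposition. \emph{ICML}, 2012.
\bibitem{Zh} R.~Y.~Zhang. Nonnegative low-rank matrix recovery can have spurious local minima. arXiv:2505.03717, 2025.
\bibitem{ZCYZ} Y.~Zhuang, X.~Chen, Y.~Yang and R.~Y.~Zhang. Statistically optimal $K$-means clustering via nonnegative low-rank semidefinite programming. \emph{ICLR}, 2024.
\end{thebibliography}

\appendix
\section{Conventions and Proofs of the Basic Lemmas}

\paragraph{Conventions.}
Realize the noise in each cluster as an initial segment of an infinite i.i.d.\ sequence. Put $\xi_i=\varepsilon_i/\Delta$ and $\varrho=1/\gamma<1$. Almost surely:
\begin{enumerate}
\item[(D1)] $\max_i\norm{\xi_i}\le\varrho+o(1)$.
\item[(D2)] In each cluster, the empirical law of the $\varepsilon_i$ converges weakly to $\mathcal N(0,I_d)$. The strong law holds for $\norm\varepsilon^2$ and for the fixed functions used in Lemma~\ref{lem:comp}.
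\item[(D3)] For all $0<s<\varrho$, unit vectors $v$ and clusters $a$, both $\#\{i\in G_a:\inner{\xi_i}v\ge s\}$ and $\#\{i:\norm{\xi_i}\ge s\}$ equal $n^{1-\gamma^2s^2+o(1)}$.
\end{enumerate}
The first two are standard. For (D3), apply Gaussian tail estimates, Chernoff's bound and Borel--Cantelli to a countable dense set of $(s,v)$, then extend by monotonicity and (D1).

We fix such a realization and argue along an arbitrary sequence of admissible parameters and points, passing to subsequences freely. This proves each statement for all large $n$, uniformly in those choices, and hence with high probability. Dividing the data by a number divides $C,\mu,\lambda,\alpha$ by its square and leaves $P$ unchanged.

A feasible $Z$ is doubly stochastic, so $0\preceq Z\preceq I$ and $\norm Z_F^2\le K$. Therefore
\begin{equation}\label{eq:ell}
\norm{Z-Z^\star}_F^2\le2\ell,\qquad \ell:=\tr\bigl((I-Z^\star)Z\bigr)=\sum_a\frac1{|G_a|}\sum_{i\in G_a,\,j\notin G_a}Z_{ij}.
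\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Along $p_k\mapsto(1-s)p_k+sm_k\vone/n$, the trace is $1+(1-s)^2(K-1)$. So the trace constraint is regular and the Lagrange conditions apply. Up to a constant, $B=-\sum_{i,k}\log P_{ik}+\frac n2\sum_k\log m_k$. The derivatives of $C$ and $T$ in $P_{ik}$ are $\norm{X_i-c_k}^2$ and $2q_{ik}-\norm{q_k}^2$, which gives \eqref{eq:fo}.

For any matrix $W$, the second derivative of $\norm{Wp_k}^2/m_k$ along $\dot p$ is $2\norm{Wv}^2/m_k$. Taking $W=I$ and $W=X^\top$ shows that $Q$ is the Hessian of $F+\lambda T$. Every two-dimensional space of directions with zero row sums contains a nonzero direction tangent to $\{T=K\}$, and $Q\ge0$ on that direction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
Here $\bar h=2(\omega-\beta)$, $v=m_k\omega(w-q_k)$ and $\sum_i\mu w_i/P_{ik}=2\beta b_k/\omega$. By \eqref{eq:phi} and $2m_kb_k=\mu n$, the three terms of \eqref{eq:so} are
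\[
2m_k\omega^2\Phi(w)+\mu n(\omega^2-2\beta\omega),\qquad \mu n(\beta-2\beta\omega+\omega^2),\qquad-2\mu n(\omega-\beta)^2 .
\]
Their sum is $2m_k\omega^2\Phi(w)+\mu n(\beta-2\beta^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
The masses $m_k$ are constant on the segment from $P$ to $\bar P$. So $B$ is convex there, and $B(\bar P)\le B(P)$ by Jensen's inequality. Hence $\inner{\nabla B}{\bar P-P}\le0$. Convexity also gives $\inner{\nabla T}{\bar P-P}\le T(\bar P)-T(P)$. Finally,
\[
\inner{\nabla C}{\bar P-P}=\sum_j\sum_{i\in M_j}\sum_k(\bar P_{ik}-P_{ik})\bigl(\norm{X_i-c_k}^2-\norm{y_j-c_k}^2\bigr)\le4D\sum_j\sum_{i\in M_j}\norm{X_i-y_j}.
\]
The formula for $T(\bar P)$ is direct, and each of its terms is at most one because $Z\preceq I$.
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}
Translate and divide by $\Delta$. The data become $x_i=\pm e+\xi_i$ with $\norm e=1$, and squared distances are at most $16$. In this appendix, $X$ and $\mu\le n^{-20}$ denote the rescaled data and weight.

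Consider a sequence of second-order critical points. In each row $i$ choose a largest entry, call it \emph{dominant}, and let $l(i)$ be its column. Thus $\mu/P_{i,l(i)}\le r\mu$. Equation \eqref{eq:ell} becomes
\begin{equation}\label{eq:ell2}
\ell=\frac4n\sum_{i\in G_1,\,j\in G_2}Z_{ij}=\frac4n\sum_k\frac{p_k(G_1)p_k(G_2)}{m_k}.
\end{equation}

\begin{lem}\label{lem:sign}
$\liminf\lambda\ge0$.
\end{lem}
\begin{proof}
Suppose that $L=-\lambda$ stays above a positive constant.

\emph{Step 1: at most two columns have dominant entries.}
Call $P_{ik}$ \emph{large} if $LP_{ik}^2\ge\mu m_k$, and \emph{small} otherwise. If $\dot p=p_k\circ h\ne0$ is supported on at most two large entries, then
\begin{equation}\label{eq:large}
Q_k(\dot p)\le\mu\sum_{i:h_i\ne0}\bigl[h_i^2-2(h_i-\bar h)^2\bigr]-\frac{\mu n}2\bar h^2\le-\mu\Bigl(\frac n2-4\Bigr)\bar h^2 .
\end{equation}
When $\bar h=0$ the middle expression is $-\mu\norm h^2$, so $Q_k(\dot p)<0$ in all cases. By Lemma~\ref{lem:opt}, no row has three large entries and at most one row has two.

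The small entries sum to $s_0=O(n^{3/2}\mu^{1/2})=O(n^{-8})$, so dominant entries are large. Let $\tau\le1/2$ be the value of the only non-dominant large entry, with $\tau=0$ if there is none.

Write $T_l=\norm{p_l}^2/m_l$. Up to $\ell_1$-error $O(s_0)$, each column consists of $j$ ones and an entry $u$ in the row that has two large entries. If $j\ge1$, then $T_l=(j+u^2)/(j+u)+o(1)\ge0.8$. At most one column has a dominant entry and $j=0$, and it has $T_l\ge1/2-o(1)$. Since $0.8+0.8+0.5>2$, we may assume $l(i)\in\{1,2\}$ for all $i$. Put $H_l=\{i:l(i)=l\}$, with $|H_1|\ge|H_2|$.

\emph{Step 2: a stable spare column.}
Move $\dot p_i$ from the dominant entry of row $i$ to column $3$, and $\dot p_i'$ to column $4$. Since $\lambda<0$, columns $1$ and $2$ contribute at most $\mu r^2\norm{\dot p+\dot p'}^2\le2\mu r^2(\norm{\dot p}^2+\norm{\dot p'}^2)$ to $Q$. By Lemma~\ref{lem:opt}, some $k\in\{3,4\}$ therefore satisfies
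\[
Q_k(\dot p)\ge-2\mu r^2\norm{\dot p}^2\qquad\text{for all }\dot p.
\]
Fix this $k$ and write $b=b_k$. Column $k$ has no large entry. Indeed, for such an entry, taking $h$ to be its indicator in \eqref{eq:large} would give $(n/2-4)q_{ik}^2\le2r^2m_k^2q_{ik}^2$, although $m_k\le\tau+s_0\le1$. Hence $m_k\le n\sqrt{\mu m_k/L}$, that is,
\[
m_k\le\mu n^2/L,\qquad b\ge L/(2n).
\]
The direction in Lemma~\ref{lem:half} has norm at most $2m_k$. So for every nonempty $M$, in the notation of that lemma,
\begin{equation}\label{eq:halfineq}
\omega^2\Phi(w)\ge\beta(2\beta-1)b-4r^2\mu m_k\ge\beta(2\beta-1)b-O(\mu^2n^2).
\end{equation}

\emph{Step 3: the partition $(H_1,H_2)$ is balanced.}
For $w$ supported on $H_l$, identity \eqref{eq:phi} for column $l$ gives
\begin{equation}\label{eq:onH}
\Phi(w)\le r\mu-L\norm{w-q_l}^2 .
\end{equation}
Taking $M=H_1$ in \eqref{eq:halfineq} yields $\beta(2\beta-1)=O(\mu n)$. As $2\beta-1$ is a nonnegative multiple of $1/n$, it is zero. Thus $|H_1|=|H_2|=n/2$.

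Let $(\omega_l,w^l)$ correspond to $M=H_l$. By \eqref{eq:phi} for column $k$ and \eqref{eq:onH},
\[
b/\omega_l=\Phi(w^l)+b+\norm{c(w^l)-c_k}^2+L\norm{w^l-q_k}^2\le b+17+2L .
\]
One $\omega_l$ is at most $1/2$, so $b=O(L)$. Consequently $b/\omega_l=O(L)$ and $1/\omega_l=O(n)$ for both $l$. Now \eqref{eq:halfineq} and \eqref{eq:onH} give $\norm{w^l-q_l}=O(\sqrt\mu)=O(n^{-10})$.

\emph{Step 4: the non-dominant mass is tiny.}
Let $N\le\tau+s_0$ be the sum of the non-dominant entries. The constraint $T=2$ reads
\[
\sum_{j\ge3}T_j=\sum_{l=1,2}\frac1{m_l}\sum_iP_{il}(1-P_{il}),
\]
and the right side is $O(N/n)$. If the entry $\tau$ lies in column $1$ or $2$, the left side is at most $s_0$ and the right side is at least $\tau/(2n)$. If it lies in a column $j\ge3$, then $\tau^2/N\le T_j=O(N/n)$, so $\tau=o(N)$. In all cases $N=O(ns_0)=O(n^{-7})$.

\emph{Step 5: $L\le n^2$.}
Let $P^H$ be the zero-one matrix of $(H_1,H_2)$. The derivative of $C+\mu B+\lambda T$ along $P-P^H$ vanishes. The derivative of $C$ is at most $16N$. That of $T$ is at least $T(P)-T(P^H)=0$ by convexity. That of $B$ is
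\[
-nr+\sum_i\frac1{P_{i,l(i)}}+\frac n2\Bigl(r-\frac n{2m_1}-\frac n{2m_2}\Bigr)=-\frac{nr}2+o(n).
\]
Hence $N\ge\mu n/16$.

Suppose $L>n^2$. For $\{j,l\}=\{1,2\}$ and $i\in H_l$, subtracting two instances of \eqref{eq:fo} gives $\mu/P_{ij}\ge(4-o(1))L/n-17\ge L/n$. For $j\ge3$, let $\tau_j=\tau$ if column $j$ contains the entry $\tau$, and $\tau_j=0$ otherwise. Then $m_j\le\tau_j+n\sqrt{\mu m_j/L}$, so $m_j\le2\tau_j+\mu n^2/L$, where $\tau_j=o(N)$. Summing gives $N=O(\mu n^2/L)=O(\mu)$, a contradiction.

\emph{Step 6: conclusion.}
By Steps 3 and 4, both $q_l$ and $w^l$ have entries $2/n+O(n^{-8})$ on $H_l$. Since $L\le n^2$, for $i\in H_l$ we get
\[
\frac\mu{P_{ik}}=\frac{2b}{n\omega_lw_i^l}=\frac b{\omega_l}+O(n^{-5}).
\]
Subtracting \eqref{eq:fo} for $(i,l)$ from \eqref{eq:fo} for $(i,k)$ shows that $\inner{x_i}{c_k-c_l}$ is constant on $H_l$ up to $O(n^{-5})$. Also $c_k=\omega_1c_1+\omega_2c_2+O(n^{-7})$. Choosing $l$ with $\omega_l\le1/2$, we find that $\inner{x_i}{c_1-c_2}$ is constant on $H_l$ up to $O(n^{-5})$.

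If $\norm{c_1-c_2}\ge1/n$, then $n/4$ of the $\varepsilon_i$ from one cluster lie in a slab of width $o(1)$, contradicting (D2). So $c_1-c_2\to0$. As the mean of the data tends to zero, $c_1,c_2\to0$.

Now \eqref{eq:fo} at the dominant entries gives $\alpha_i=\norm{x_i}^2+2\lambda/n+o(1)$ for all $i$. Take $M=G_1$, so that $\beta=1/2$ and $\norm w^2\ge2/n$. Then
\[
\Phi(w)=-\norm{c(w)}^2-L(\norm w^2-2/n)+o(1)\le-(1-\varrho)^2+o(1).
\]
But $\omega\ge(1-o(1))\min_l\omega_l=\Omega(1/n)$, so \eqref{eq:halfineq} gives $\Phi(w)\ge-O(\mu^2n^4)$. This is a contradiction.
\end{proof}

\begin{lem}\label{lem:mixed}
$\ell\to0$.
\end{lem}
\begin{proof}
Suppose $\ell$ stays above a positive constant. If $\lambda\ge0$, Lemma~\ref{lem:avg} with the planted groups gives $\lambda\ell=o(n)$. With Lemma~\ref{lem:sign}, we have $-o(1)\le\lambda\le o(n)$. Pass to a subsequence on which all $c_k$ and $m_k/n$ converge, and all $b_k$ converge in $[0,\infty]$. Call column $k$ \emph{heavy} if $\lim m_k/n>0$, and \emph{central} if $c_k\to0$.

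\emph{Step 1: heavy columns are central.}
For a heavy column, $c_k\to\tau_ke$ with $|\tau_k|\le1$, and \eqref{eq:fo} reads $\mu/P_{ik}=\norm{x_i-\tau_ke}^2-\alpha_i+o(1)$ uniformly in $i$. By \eqref{eq:ell2}, some column, say the first, has mass $\Omega(n)$ in both clusters. So each cluster has a row with $\xi_i\to0$ and $P_{i1}=\Omega(1)$. Comparing columns in these two rows gives $|{\pm1}-\tau_1|\le|{\pm1}-\tau_k|$ for both signs. Hence $\tau_k=\tau_1$ for all heavy $k$, and $\sum_km_kc_k=\sum_ix_i=o(n)$ forces $\tau_1=0$.

It follows that $\alpha_i\le\norm{x_i}^2+o(1)$ for all $i$. Equality holds on the set $V$ of rows dominated by heavy columns, and $|V|=n-o(n)$. For any column $k$, average \eqref{eq:fo} over $V\cap G_1$ and over $V\cap G_2$ to get
\begin{equation}\label{eq:a}
2|\inner{c_k}e|\le\norm{c_k}^2+b_k+o(1).
\end{equation}
The average of $\mu/P_{ik}$ over all of $V$ is at least $\mu|V|/m_k=(2-o(1))b_k$ by the AM--HM inequality. So $b_k$ is bounded and
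\begin{equation}\label{eq:b}
b_k+\lambda\norm{q_k}^2\le\norm{c_k}^2+o(1).
\end{equation}
For a central column, both terms on the left tend to zero. By \eqref{eq:fo}, therefore,
\begin{equation}\label{eq:c}
\alpha_i=\norm{x_i}^2+o(1)\quad\text{on all rows dominated by central columns.}
\end{equation}

\emph{Step 2: all columns are central.}
A column with $\lim b_k>0$ has mass $O(\mu n)$ and dominates no row. Let $\mathcal J$ be the set of noncentral columns with $b_k\to0$, and suppose it is nonempty.

For $j\in\mathcal J$, write $\lim c_j=\tau_je+v_j$ with $v_j\perp e$. By (D1), $|\tau_j|<2$ and $\norm{v_j}\le\varrho$. By \eqref{eq:a}, $v_j=0$ would force $\tau_j=0$, so $v_j\ne0$. Let $k\in\mathcal J$ minimize $s=\norm{v_k}$, and put $c=\lim c_k$. Define
\[
E=\{i:\norm{\xi_i}\ge0.9s\},\qquad W=\{i\in G_a:\inner{\xi_i}c\ge\tfrac23s\norm c\},
\]
where $G_a$ is a cluster whose center has inner product $|\tau_k|$ with $c$. By (D3), $|E|=o(|W|)$.

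Every $j\in\mathcal J$ has $\sum_iq_{ij}\norm{\xi_i}\ge s-o(1)$, and so $q_j(E)\ge s/10-o(1)$. Hence $m_j=O(|E|)$ and $\norm{q_j}^2=\Omega(1/|E|)$. The second bound and \eqref{eq:b} give $\lambda=O(|E|)$. The first shows that \eqref{eq:c} applies to all but $O(|E|)$ rows of $W$. In those rows, \eqref{eq:fo} gives
\[
2\lambda q_{ik}\ge2\inner{x_i}c-\norm c^2-o(1)\ge(2|\tau_k|-\tau_k^2)-s^2+\tfrac43s\norm c-o(1)\ge\frac{s^2}3-o(1).
\]
Summing over them yields $\lambda=\Omega(|W|)$, a contradiction. So $\mathcal J$ is empty, and \eqref{eq:c} holds for every row.

Now every column satisfies $b_k=\Phi(q_k)=\lambda\norm{q_k}^2-\norm{c_k}^2+o(1)$. By \eqref{eq:b}, this is at most $-b_k+o(1)$. Thus $b_k\to0$, all columns are central, and $\lambda\norm{q_k}^2\to0$.

\emph{Step 3: negative curvature.}
For a unit vector $y\in\bR^r$, put $g_k=y_k/\sqrt{m_k}$ and $\bar g=Pg=Uy$. Define
\[
\dot P_{ik}=P_{ik}h_{ik},\qquad h_{ik}=\frac{g_k-\bar g_i}{\inner{x_i}e}.
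\]
The rows of $\dot P$ sum to zero, and the denominators are bounded away from zero by (D1). Note that $\sum_kP_{ik}(g_k-\bar g_i)^2\le\sum_jq_{ij}y_j^2$, and that the right side sums to one over $i$.

Let $v_k$ now denote the vector $v$ of \eqref{eq:so} for column $k$. Since $c_k\to0$, the Cauchy--Schwarz inequality gives
\[
\frac{\inner e{X^\top v_k}}{\sqrt{m_k}}=\frac1{\sqrt{m_k}}\sum_iP_{ik}h_{ik}\inner{x_i-c_k}e=\bigl((I-U^\top U)y\bigr)_k+o(1).
\]
For the other terms of \eqref{eq:so}, we have $\mu\sum_{i,k}h_{ik}^2=O(\mu+\max_kb_k)=o(1)$ and
\[
\frac{\norm{v_k}^2}{m_k}\le2\sum_iq_{ik}P_{ik}h_{ik}^2+2\norm{q_k}^2\sum_iP_{ik}h_{ik}^2=O\bigl(\max_j\norm{q_j}^2\bigr).
\]
Hence $Q(\dot P)\le-2\norm{(I-U^\top U)y}^2+o(1)$, uniformly in $y$. The matrix $U^\top U\succeq0$ has trace $2$ and top eigenvalue $1$, so at least $r-2\ge2$ of its eigenvalues are at most $1/2$. This contradicts Lemma~\ref{lem:opt}.
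\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We bound $\Gamma=C(P)-C(P^\star)=\inner{XX^\top}{Z^\star-Z}$ from both sides. Let $\bar x_a$ be the mean of $G_a$ and let $\delta=\bar x_1-\bar x_2$, so $\norm\delta\to2$. Let $Y$ have rows $y_i=x_i-\bar x_a$ for $i\in G_a$. Then $Z^\star Y=0$ and $\norm Y_{\mathrm{op}}^2=o(n)$.

\emph{Upper bound.} For $\{a,a'\}=\{1,2\}$, choose $k$ with $p_k(G_a)\ge n/(2r)$, so that $b_k\le r\mu$. Write
\[
q_k-u_a=z+\kappa(u_{a'}-u_a),\qquad z=(I-Z^\star)q_k,\quad\kappa=q_k(G_{a'}).
\]
By \eqref{eq:ell} and \eqref{eq:ell2}, $\norm z^2\le\ell/m_k=O(\ell/n)$ and $\kappa=O(\ell)$. As $\ell\to0$, we get $\norm{q_k-u_a}^2=O(\ell/n)$ and $\norm{c_k-\bar x_a}^2\le2\norm{Y^\top z}^2+O(\ell^2)=o(\ell)$. Then \eqref{eq:phi} and Lemma~\ref{lem:sign} give $\Phi(u_a)\ge-r\mu-o(\ell)$. By \eqref{eq:gap},
\[
\Gamma\le\tfrac32\mu nr+o(n\ell).
\]

\emph{Lower bound.} Expanding $X$ around the cluster means gives
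\[
\Gamma=\sum_{i\in G_1,\,j\in G_2}Z_{ij}\bigl(\norm\delta^2+2\inner{y_i-y_j}\delta\bigr)-\inner{YY^\top}Z .
\]
The compression of $Z$ to $\ker Z^\star$ is positive semidefinite with trace $\ell$, so the last term is $o(n\ell)$.

Let $E_a=\{i\in G_a:\norm{y_i}>(1-\varrho)/2\}$ and $\phi_a=|E_a|/|G_a|=o(1)$. The bracket is bounded, and outside $E_1\times E_2$ it is at least $2(1-\varrho)-o(1)$. The vectors $f_a=\vone_{E_a}-\phi_a\vone_{G_a}$ lie in $\ker Z^\star$, so
\[
\vone_{E_1}^\top Z\vone_{E_2}\le f_1^\top Zf_2+(\phi_1+\phi_2)\frac{n\ell}4\le\norm{f_1}\norm{f_2}\ell+o(n\ell)=o(n\ell).
\]
By \eqref{eq:ell2}, $\Gamma\ge(1-\varrho-o(1))n\ell/2$.

Together the bounds give $\ell\le(3+o(1))r\mu/(1-\varrho)$. Apply \eqref{eq:ell} and undo the scaling.
\end{proof}

\section{Proofs of Theorems~\ref{thm:three} and~\ref{thm:all}}
We return to the original units and assume $\mu r\le1/\log n$. The rank may depend on $n$, except in the proof of Theorem~\ref{thm:three}.

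\subsection{Interior points and the global optimum}
Let $P^0\ge0$ have unit row sums and $O(1)$ nonzero columns. Fix a constant $c_0\in(0,1]$ and set
\begin{equation}\label{eq:mix}
P=(1-r\nu)P^0+\nu\vone\vone^\top,\qquad\nu=c_0\mu/\Delta^2 .
\end{equation}
Then
\begin{equation}\label{eq:mixbd}
F(P)\le C(P^0)+o(n),\qquad T(P)\le(1-r\nu)T(P^0)+r\nu .
\end{equation}
The second bound is convexity. For the first, keep the centroids of $P^0$ and give its zero columns the center $X_1$. This shows $C(P)\le C(P^0)+O(\mu rn)$. The formerly zero columns have $U_{ik}^2=\nu/n$, and the others have $U_{ik}\ge\nu/\sqrt n$. So $\mu B(P)=O\bigl(\mu rn\log(K/(r\nu))\bigr)=o(n)$.

\begin{proof}[Proof of Lemma~\ref{lem:global}]
Start from $P^\star$ and share $G_1$ between two columns, with weights $(s,1-s)$ on half of its rows and $(1-s,s)$ on the rest. Apply \eqref{eq:mix}. The trace is below $K$ at $s=1/2$ and is $K+1-o(1)$ at $s=1$. Some $s$ therefore gives a feasible point with $F=O(n)$, so every global optimum has $C=O(n)$. For any feasible point, with $a(i)$ the cluster of $i$,
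\[
C\ge\frac12\sum_{i,k}P_{ik}\norm{\Delta\theta_{a(i)}-c_k}^2-O(n)\ge\frac{\Delta^2}4\sum_{i,j}Z_{ij}\norm{\theta_{a(i)}-\theta_{a(j)}}^2-O(n)\ge\Delta^2\ell\min_a|G_a|-O(n).
\]
With \eqref{eq:ell}, this proves the first claim.

If $P$ merges $A$, take a unit vector $v\perp\vone$ that is supported on $G_A$ and constant on each cluster. Then $v^\top Z^\star v=1$ and $\norm v_\infty^2=O(1/n)$. In $v^\top Zv=\sum_k\inner v{p_k}^2/m_k$, the merging column contributes $o(1)$. Every other column contributes at most $\norm v_\infty^2p_k(G_A)$, for a total of $o(1)$. Hence $\norm{Z-Z^\star}_{\mathrm{op}}\ge1-o(1)$. Then $\ell\ge1/2-o(1)$, and the display gives $C=\Omega(n\log n)$.
\end{proof}

\subsection{The population problem}
We use the standard variational formula
\begin{equation}\label{eq:var}
1+\chi^2(\rho\,\|\,\rho^\otimes)=\sup_\varphi\Bigl\{2\int\varphi\,d\rho-\int\varphi^2\,d\rho^\otimes\Bigr\},
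\end{equation}
where $\varphi$ is continuous with compact support. It shows that the trace is lower semicontinuous under weak convergence. So are the distortion and the size. Bounded distortion implies tightness, so $D_R$ is attained.

A quantizer of finite size has atoms $c_k$ and conditional probabilities $f_k(z)$. With $\bar f_k=\E f_k$, its trace is $\sum_k\E f_k^2/\bar f_k$. Listing an atom twice cannot decrease this expression.

\begin{proof}[Proof of Lemma~\ref{lem:strict}]
Suppose $D_{R+1}=D_R$, and take an optimal quantizer of size at most $R$. Cutting one cluster by a hyperplane is feasible and beats one atom per cluster. So some cluster $a$ has at least two atoms. Below, $k$ ranges over the atoms of this cluster and $q_k=f_k/\bar f_k$.

Fix all the atoms and allow one more, $c'$, in cluster $a$. The given probabilities remain optimal. This problem is convex, and constant probabilities have trace $|\cS|<t$, so a Lagrange multiplier $\pi_a\lambda\ge0$ exists. Put
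\[
g_k(z)=\norm{z-c_k}^2+2\lambda q_k(z)-\lambda\E q_k^2,\qquad\alpha=\min_kg_k .
\]
Moving probability between atoms shows that $g_k=\alpha$ almost everywhere on $\{q_k>0\}$. For a bounded density $q$, assign probability $sq$ to $c'$ and multiply each $f_k$ by $1-sq$. Letting $s\downarrow0$ gives
\begin{equation}\label{eq:psi}
\Psi(q,c'):=\E\bigl[q(z)\bigl(\norm{z-c'}^2-\alpha(z)\bigr)\bigr]+\lambda\E q^2\ge0 .
\end{equation}

We claim that $\lambda$ does not depend on $c'$. It is positive, since for $\lambda=0$ a density concentrated near $c'$ would violate \eqref{eq:psi}. Hence
\[
2\lambda q_k=\bigl(\alpha-\norm{z-c_k}^2+\lambda\E q_k^2\bigr)_+,\qquad\sum_k\bar f_kq_k=1 .
\]
These equations determine $\alpha(z)$. After a change on a null set, $\alpha$ and the $q_k$ are therefore continuous, and $\psi(z)=\alpha(z)-\norm z^2$ agrees at each point with one of finitely many affine functions. The nonempty open sets $\{q_k>0\}$ cover $\bR^d$, so two of them meet. On their intersection $\lambda\nabla(q_k-q_j)=c_k-c_j\ne0$, which determines $\lambda$. Thus \eqref{eq:psi} holds with the same $(\lambda,\alpha)$ for all new $c'$, and by continuity for all $c'\in\bR^d$.

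Let $O$ be a rotation and put $q_k^O=q_k\circ O^{-1}$. The Gaussian law is invariant and $\sum_k\bar f_kq_k^O=1$, so
\[
\sum_k\bar f_k\Psi(q_k^O,Oc_k)=\sum_k\bar f_k\Psi(q_k,c_k)=\sum_k\E\bigl[f_k(g_k-\alpha)\bigr]=0 .
\]
By \eqref{eq:psi}, each $q_k^O$ minimizes $\Psi(\cdot,Oc_k)$, with value zero. Its first-order condition says that $g_k\circ O^{-1}-\alpha$ is constant on $\{q_k^O>0\}$. Averaging against $q_k^O$ shows that the constant is $\Psi(q_k^O,Oc_k)=0$. On that set $g_k\circ O^{-1}=\alpha\circ O^{-1}$, and these sets cover $\bR^d$. So $\psi$ is rotation invariant.

On a dense open set, $\psi$ agrees locally with one of its finitely many affine pieces. For $d\ge2$, rotation invariance forces each such piece to be constant. By continuity, $\psi$ is constant. But $\psi(z)\le-2\inner z{c_k}+\norm{c_k}^2+2\lambda/\bar f_k$, and the right side is unbounded below for an atom $c_k\ne0$. This is a contradiction.
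\end{proof}

\subsection{From the population to the sample}
Fix a stable coarsening. Call a row \emph{merged} if it lies in $G_A$ for a non-singleton block $A$, and \emph{free} otherwise. Let $C_0$ be the total within-block sum of squares of the merged rows. The cost of a set of rows is its contribution to $C$.

\begin{lem}\label{lem:comp}
Fix $R\le r-J$ with $R\ge t$, and a quantizer attaining $D_R$. There are matrices $P$ of the form \eqref{eq:mix} with $T(P)\le K$ and $F(P)\le C_0+(D_R+o(1))n$. The nonzero columns of $P^0$ are the $J$ indicators $\vone_{G_A}$ and one column per atom. The column of atom $k$ of cluster $a$ is supported on $G_a$ and has mass $(\pi_a\bar f_k+o(1))n$.
\end{lem}
\begin{proof}
For that column, set $P^0_{ik}=(1-s)f_k(\varepsilon_i)+s\bar f_k$ on $G_a$. For fixed $s\in(0,1)$, the strong law gives
\[
\lim T(P^0)\le J+|\cS|+(1-s)^2(t-|\cS|)<K,\qquad C(P^0)\le C_0+(D_R+O(s)+o(1))n .
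\]
Let $s\to0$ slowly enough and use \eqref{eq:mixbd}.
\end{proof}

\begin{lem}\label{lem:limit}
Suppose that $T(P)\le K$, that $P$ merges every non-singleton block, and that the free rows cost at most $(D+o(1))n$ for a constant $D$. Then, along a subsequence, the laws
\[
\rho_a^n=\frac1{|G_a|}\sum_{i\in G_a}\sum_kP_{ik}\,\delta_{(\varepsilon_i,\;c_k-\Delta\theta_a)}\qquad(a\in\cS)
\]
converge weakly to a quantizer of distortion at most $D$ and trace at most $t$. If \eqref{eq:fo} holds on the free rows with $\lambda=0$, then the limit has size at most $t$.
\end{lem}
\begin{proof}
The cost bound and (D2) give tightness and the bound on the distortion.

Let $\varphi$ be continuous with compact support, and put $\varphi_{ik}=\varphi(\varepsilon_i,c_k-\Delta\theta_a)$. Then
\[
\sum_{i\in G_a}\sum_k\frac{P_{ik}^2}{m_k}\ge\frac2{|G_a|}\sum_{i\in G_a}\sum_kP_{ik}\varphi_{ik}-\frac1{|G_a|^2}\sum_{i\in G_a}\sum_km_k\varphi_{ik}^2 .
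\]
Only columns with $c_k=\Delta\theta_a+O(1)$ contribute on the right. The merging columns are not among them, because $\theta_A\ne\theta_a$. So these columns have total mass $o(n)$ on merged rows. They have total mass $O(n/\Delta^2)$ on the other free clusters, by the cost bound and (D1). We may thus replace $m_k$ by $p_k(G_a)$, and the right side converges to the expression in \eqref{eq:var}. The merged rows contribute at least $J-o(1)$ to $T(P)$, so the limit has trace at most $K-J=t$.

If $\lambda=0$, then \eqref{eq:fo} gives $\norm{X_i-c_k}^2-\norm{X_i-c_j}^2\le\mu/P_{ik}+b_j$. Draw $(i,k)$ with probability $P_{ik}/|G_a|$, and independently $j$ with probability $p_j(G_a)/|G_a|$. The right side is nonnegative and has mean $O(\mu r)=o(1)$. In the limit, therefore, $c$ is almost surely a point of its own support that is nearest to $z$.

The nearest point of a closed set is unique wherever the distance function is differentiable, hence almost everywhere. So $c$ is a function of $z$. If its support has at least $j$ points, split $\bR^d$ into $j$ sets that $c$ hits with positive probability. The index of the set is a function of $z$ and also of $c$, so data processing gives $1+\chi^2\ge j$. Thus the size is at most the trace.
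\end{proof}

\subsection{The two traps}
In both proofs we minimize $F$ over $\cT\cap\{T\le K\}$, where $\cT$ is a relatively closed set of positive assignment matrices. The minimum is attained because the sublevel sets of $F$ in $\{T\le K\}$ are compact. We show that the minimizer lies in the interior of $\cT$ and has $T=K$. It is then a local maximizer of \eqref{eq:bm}.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $R=r-J>t$. There is $\kappa\in(0,1)$ such that every quantizer of trace at most $t$, size at most $R$ and distortion at most $D_R+\kappa$ has exactly $R$ atoms, each of probability at least $\kappa$. Otherwise, a weak limit as $\kappa\to0$ would give $D_{R-1}\le D_R$, contrary to Lemma~\ref{lem:strict}.

Take the matrices of Lemma~\ref{lem:comp} for this $R$. They attach each column $k$ to a block $A(k)$. Choose $\zeta\in(0,\varrho)$ such that all the stability inequalities hold with margin $5\zeta$, and define
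\[
\cT=\Bigl\{P:\ m_k\ge\tfrac12\kappa n\min_a\pi_a\ \text{ and }\ \norm{c_k/\Delta-\theta_{A(k)}}\le\zeta\ \text{ for all }k\Bigr\}.
\]
The matrices of Lemma~\ref{lem:comp} lie in $\cT$, so the minimum of $F$ is at most $C_0+(D_R+o(1))n$.

Let $P\in\cT$. Call row $i$ typical if $\norm{\xi_i}\le\zeta$. For such a row, a column $k$ attached to its own block, and a column $j$ attached to another block, we have $\norm{X_i-c_j}\ge\norm{X_i-c_k}+\zeta\Delta$. By (D3) there are $n^{1-\Omega(1)}$ atypical rows, and all squared distances are $O(\Delta^2)$. Hence the merged rows cost at least $C_0-o(n)$. If $N$ is the mass that typical rows give to columns of other blocks, then moreover
\begin{equation}\label{eq:trap}
C(P)\ge C_0-o(n)+\zeta^2\Delta^2N .
\end{equation}

Now suppose also that $T(P)\le K$ and $F(P)\le C_0+(D_R+\kappa)n$. Then $N=o(n)$. So $P$ merges every non-singleton block, and each other column has all but $o(n)$ of its mass in its own cluster. Lemma~\ref{lem:limit} applies with $D=D_R+\kappa$.

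Each of the $R$ columns attached to singletons has mass $\Omega(n)$ in its cluster $a$. So $c_k-\Delta\theta_a$ is bounded, and the limit quantizer is supported on the limits of these $R$ points. By the choice of $\kappa$, they are $R$ separate atoms of probability at least $\kappa$. All inequalities defining $\cT$ are therefore strict for large $n$.

This applies to the minimizer. If it had $T<K$, it would satisfy \eqref{eq:fo} with $\lambda=0$, and the limit would have size at most $t<R$. So $T=K$.

We have also shown that $F>C_0+(D_R+\kappa)n$ at feasible points on the boundary of $\cT$. Since $C_0=\Omega(n\Delta^2)$, global optima lie outside $\cT$ by \eqref{eq:trap} and Lemma~\ref{lem:global}. Every path to one of them thus raises $F$ by at least $(\kappa-o(1))n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Use the coarsening whose only non-singleton block is $\{1,2\}$, so that $J=1$ and $t=K-1$. Let $M=G_1\cup G_2$ and $\beta=\pi_1+\pi_2<1/2$. Let $\delta$ be the minimum distance among $0,y_3,\dots,y_K$. Choose a constant $\Lambda$ with
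\begin{equation}\label{eq:Lambda}
\Lambda\ge\max\{1,100/\delta^2\},\qquad2\beta\Lambda+4/\delta^2<\Lambda .
\end{equation}
Put $\nu=\mu\eta^2/\Delta^2$ and define
\[
\cT=\{P:\ P_{ik}\le\Lambda\nu\ \text{ for all }i\in M\text{ and }k\ge2\}.
\]
Apply Lemma~\ref{lem:comp} with $R=t+1$ and $c_0=\eta^2$, placing $\vone_M$ in column $1$. It shows that the minimizer $P$ has $F(P)\le C_0+(D_{t+1}+o(1))n$.

\emph{Step 1: the trace constraint is active.}
Let $\bar X_M$ be the mean of the rows in $M$. These rows cost at least $(1-r\Lambda\nu)(C_0+|M|\norm{c_1-\bar X_M}^2)$, and $r\nu C_0=o(n)$. So $c_1=\bar X_M+O(1)$, and the free rows cost at most $(D_{t+1}+o(1))n$. In particular, column $1$ has mass $O(n/\Delta^2)$ outside $M$. Thus $P$ merges $\{1,2\}$.

Let $\bar P$ average the rows over the $K-1$ groups $M,G_3,\dots,G_K$. Then $\bar P\in\cT$ and $T(\bar P)\le K-1$. The constraints are linear except for the convex trace constraint, which $\bar P$ satisfies strictly. So the KKT conditions hold with some $\lambda\ge0$. They say that \eqref{eq:fo} holds, except that ``$=$'' becomes ``$\ge$'' at entries where the cap $\Lambda\nu$ is active.

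If $T(P)<K$, then $\lambda=0$, and Lemma~\ref{lem:limit} gives $D_t\le D_{t+1}$. This contradicts Lemma~\ref{lem:strict}, so $T(P)=K$.

\emph{Step 2: the multipliers are small.}
Rescale the data to $x_i=\eta X_i/\Delta$, so that the barrier weight becomes $\nu$. The rows of $M$ lie within $2\eta$ of $0$, and those of $G_a$ lie within $\eta$ of $y_a$. The free rows now cost $o(n)$. From here on, implied constants in $O(\cdot)$ depend only on the proportions and on the diameter of $\{0,y_3,\dots,y_K\}$, and $n$ is large given $\eta$.

Lemma~\ref{lem:avg} gives $\lambda=O(\eta n)$. For $i\in M$, equation \eqref{eq:fo} in column $1$ gives $\alpha_i\le\norm{x_i-c_1}^2+2\lambda/m_1+b_1=O(\eta)$.

For $i,j\in G_a$ with $a\ge3$, some column has $P_{ik}\le P_{jk}$. Subtracting the two equations \eqref{eq:fo} gives $\alpha_i-\alpha_j\le\norm{x_i-c_k}^2-\norm{x_j-c_k}^2=O(\eta)$. Multiplying \eqref{eq:fo} by $P_{ik}$ and summing over $k$ and $i\in G_a$ gives
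\[
\sum_{i\in G_a}\alpha_i\le o(n)+2\lambda K+\nu nr/2=O(\eta n).
\]
Hence there is a number $\epsilon=O(\eta)$ such that $\alpha_i\le\epsilon$ for every row.

\emph{Step 3: no cap is active.}
Averaging the inequality form of \eqref{eq:fo} against $q_k$ gives $2b_k\ge\lambda\norm{q_k}^2+b_k-\epsilon$. Substituting this back yields
\begin{equation}\label{eq:slack}
\nu/P_{ik}\ge\norm{x_i-c_k}^2-2\epsilon\qquad\text{for all }i,k.
\end{equation}
Suppose $P_{ik}=\Lambda\nu$ for some $i\in M$ and $k\ge2$. Then $\norm{x_i-c_k}^2\le1/\Lambda+2\epsilon\le\delta^2/81$ for small $\eta$. Every $j\notin M$ has $\norm{x_j-x_i}\ge\delta-3\eta$, so \eqref{eq:slack} gives $P_{jk}\le2\nu/\delta^2\le\Lambda\nu$.

Thus $q_{ik}$ is a largest entry of $q_k$, which implies $\norm{q_k}^2\le q_{ik}$. Also $m_k\le\nu n(\beta\Lambda+2/\delta^2+o(1))$. The KKT condition at $(i,k)$ now gives
\[
\frac1\Lambda\ge b_k-\epsilon\ge\frac1{2\beta\Lambda+4/\delta^2+o(1)}-\epsilon .
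\]
By \eqref{eq:Lambda}, this is impossible for small $\eta$ and large $n$. So $P$ lies in the interior of $\cT$, which completes the proof.
\end{proof}

\end{document}
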